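# THE CAPACITY OF CERTIFIED REASONING PREFIXES: A SQUARE-ROOT BARRIER FOR MARGIN CERTIFICATES UNDER DIFFUSE ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Margin certificates guarantee that a greedy chain of thought (CoT) survives changes to its prompt. A model that ignores its prompt is easy to certify, so we ask how much a certified prefix can depend on the prompt. We answer this for the multi-position certificate of Anonymous (2026). We consider causal Transformers with diffuse attention, arbitrary width and arbitrary position-dependent scores, whose depth, head count, vocabulary, norms and Lipschitz constants are bounded. For $N$ free prompt tokens and $1\le k\le N/3000$, the best such model has $2^{\Theta(\min\{N,K,B\log(2+K/B)\})}$ distinct $K$-token prefixes certified against $k$ substitutions, where $B=(N/k)^2$. A linear-length chain that retains $\Omega(N)$ bits can therefore be certified against only $O(\sqrt N)$ substitutions, and larger budgets require length $N\exp(\Omega(k^2/N))$. We also study a sharper certificate that uses the model's fixed attention patterns and does not need diffuseness. For $k=\Omega(N)$ and polynomial $K$, its capacity is still $N^{1-\Omega(1)}$ bits at most, and constant-query locally decodable codes give lower bounds on it. Actual robustness to substitutions obeys neither limit.

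## 1 INTRODUCTION

Small prompt edits can redirect a greedy chain of thought. Anonymous (2026), which we call the *source paper*, gives a certificate that rules this out. It bounds the logit drift caused by each input position and compares the drift with the clean decision margins. Its Corollary A.10 sums these bounds over positions, so sufficiently large margins protect a prefix against many substitutions at once.

The form of the drift bound leaves little room for improvement, since uniform attention attains its decay rate (Xiang, 2026). One may still hope for models with larger margins. Large margins are easy to obtain if the output is constant, but a useful chain must distinguish between prompts.

**Research question.** *Over all models admitted by the certificate, how many different prefixes of length $K$ can be certified against $k$ token substitutions?*

We call the logarithm of this number the *certified capacity*. We show that a certified prefix can be recovered by running the model on a small random sample of its prompt, which limits the capacity. A one-layer model attains the limit.

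**Theorem 1.1** (Informal; formalized in Section 3.3)**.** *Consider diffuse Transformers with bounded depth, head count, vocabulary, norms and Lipschitz constants, and with unrestricted width and position dependence. For $N$ free prompt tokens and $1\le k\le N/3000$, the certified capacity is*

$$\Theta\left(\min\left\{N,\ K,\ \frac{N^2}{k^2}\log\left(2+\frac{Kk^2}{N^2}\right)\right\}\right).$$

The upper bound uses only the dependence of the source certificate on position and length. It remains valid if the certificate's constant is replaced by one.

Our main contributions are:

- We determine the certified capacity up to constant factors in prompt length, budget and chain length simultaneously.
- We show that replacing the uniform drift bound by a pattern-aware bound turns each certified token into a locally decodable symbol when $k=\Omega(N)$. Conversely, locally decodable codes give certified models.
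- We construct a diffuse model that retains $\Omega(N)$ bits and is actually robust to $N/10$ substitutions. The barriers are therefore limits on these certificates.

## 2 RELATED WORK

**Propagation and certification.** Hahn (2020) bounds the influence of one symbol under soft attention. Chowdhury (2026) computes the logarithmic influence kernel of causal averaging, and Xiang (2026) proves a tight decay bound under bounded scores. The source paper combines such estimates with the margin argument of Tsuzuku et al. (2018). These results bound drift, whereas we bound the margins that an informative chain can have. Levine and Feizi (2020) obtain certificates from random subsampling. Our implication runs in the opposite direction.

**Output counts and attention sketches.** Meyer et al. (2026) count the outputs of a Transformer under a finite-precision assumption. Their prompt-length-independent bound, measured in bits, is exponential in the hidden dimension. Ours assumes a margin, has no dimension dependence, and is attained. Liberty et al. (2026) and Chen et al. (2026) compress the cache of one dot-product head. We allow general scores and several layers, and store only tokens.

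**Sampling and codes.** Counting through sampled approximations is Maurey's method (Pisier, 1981). It gives covering bounds for linear predictors (Zhang, 2002) and for classes of attention networks (Edelman et al., 2022). The new step here is to recompute every causal layer from the sample, with error on the scale of the source certificate. Our matching code adapts sparse superposition codes (Joseph and Barron, 2012). The pattern-aware bound uses the smoothing and sampling ideas of Katz and Trevisan (2000). Briët et al. (2019) earlier connected functions of small influence to locally decodable codes.

## 3 LIMITS OF PREFIX CERTIFICATION

### 3.1 Notation and Problem Setup

**Generation.** A prompt has $n=N+2$ tokens from a vocabulary $\mathcal V$. Positions $1$ and $n$ hold fixed template tokens, and positions $P=\{2,\dots,n-1\}$ are free. For $0\le t<K$, position $n+t$ produces logits $z_t$ and the greedy token $r_t$. The margin is $m_t=z_t(r_t)-\max_{v\ne r_t}z_t(v)$.

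**Models.** The state $h_j^{(0)}$ is any function of $j$ and the token at $j$. There are $L$ layers with $H$ heads each. At $j\ge2$, a head of layer $\ell$ outputs

$$\sum_{w<j}\alpha_{jw}Vh_w^{(\ell-1)},\qquad \alpha_{jw}\propto\pi_{jw}\exp c_{jw}\big(h_j^{(\ell-1)},h_w^{(\ell-1)}\big).$$

Here $(\pi_{jw})_{w<j}$ is a fixed probability vector, called the *pattern*, and $c_{jw}(0,0)=0$. Heads output zero at $j=1$. An update $f_\ell$ maps the local state and head outputs to $h_j^{(\ell)}$.

A model is **$\Gamma$-bounded** if $L,H,|\mathcal V|\le\Gamma$ and the following hold for some $M\in[1,\Gamma]$.

**U1.** Each $f_\ell$ is $\Gamma$-Lipschitz in each argument.

**U2.** Layer-zero states and values of $f_\ell$ have norm at most $M$. Value matrices have operator norm at most $\Gamma$.

**U3.** Each $c_{jw}$ is $\Gamma$-Lipschitz in each argument on the ball of radius $M$. Each logit is a $\Gamma$-Lipschitz function of the final state.

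The model is **diffuse** if it also satisfies:

**U4.** Every pattern obeys $\pi_{jw}\le\Gamma/(j-1)$.

These are the source conditions A1–A4, imposed uniformly over states instead of along two particular runs. Any Lipschitz score $s_{jw}$ has the stated form: take $\pi_{jw}\propto e^{s_{jw}(0,0)}$ and $c_{jw}=s_{jw}-s_{jw}(0,0)$. Since $|c_{jw}|\le2\Gamma^2$, U4 and A4 are equivalent up to constants. The hidden dimension is unrestricted. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\Gamma$.

**The certificate.** Put

$$\varphi_i(t)=\frac{\left(1+\log\frac{n+t-1}{i}\right)^{L-1}}{n+t-1}.$$

The source certificate for budgets $\varepsilon_i$ on a set $S\subseteq P$ is

$$2C_{\rm out}C_L\sum_{i\in S}\varepsilon_i\varphi_i(t)<m_t\qquad(0\le t<K).\tag{1}$$

We take the bounds entering $C_{\rm out}C_L$ to be at least one, which gives $C_{\rm out}C_L\ge1$. A token substitution moves a state by at most $2M$. Accordingly, a prompt is **$k$-certified** if (1) holds with $\varepsilon_i=2M$ for every $S\subseteq P$ of size $k$. Since $\varphi_i\ge\varphi_{n-1}$, such a prompt satisfies

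$$m_t\ge k\,\varphi_{n-1}(t)\qquad(0\le t<K).\tag{2}$$

Condition (2) also follows from (1) for arbitrary budgets with $\sum_i\varepsilon_i=k$.

**Problem Setup.** The capacity of a model is the base-two logarithm of the number of distinct prefixes $r_{<K}$ generated from its $k$-certified prompts. Let $I_\Gamma(N,k,K)$ be the maximum over diffuse $\Gamma$-bounded models. Throughout, $B=(N/k)^2$.

### 3.2 Recovering a Certified Prefix from a Sample

**Theorem 3.1** (Prediction from a sample)**.** *Fix a diffuse $\Gamma$-bounded model and an integer $s\ge1$. There is a random set of at most $s$ prompt positions, whose law depends only on $n$ and $s$, with the following property. One can compute a prediction $\hat r_t$ from the tokens at these positions and from $r_{<t}$ such that, for every real $k>0$ and every prompt satisfying (2),*

$$\Pr[\hat r_t\ne r_t]\le3\exp(-cs/B)\qquad(0\le t<K).$$

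The same sample serves every step. Thus $O(B\log(2K))$ prompt tokens reproduce the entire certified prefix with high constant probability. Appendix A.3 gives the proof.

### 3.3 Certified Capacity

**Theorem 3.2** (Certified capacity)**.** *Let $\Gamma\ge2$, $K\ge1$, and let $k$ be an integer with $1\le k\le N/3000$. Then*

$$\boxed{I_\Gamma(N,k,K)=\Theta_\Gamma\big(\min\{N,\ K,\ B\log(2+K/B)\}\big).}\tag{3}$$

*The upper bound holds for every real $0<k\le N$ and counts the prefixes of all prompts satisfying (2).*

For example, if (1) holds with the same radius $\varepsilon\le1$ at every free position, the certified prefixes carry $O(\varepsilon^{-2}\log(2+K))$ bits, however long the prompt is.

**Corollary 3.3** (Chain length needed for linear capacity)**.** *Fix $\Gamma\ge2$ and $\rho>0$, and let $k\le N/3000$. There are $C_\rho,c_\rho>0$ such that, for $k\ge C_\rho\sqrt N$,*

$$I_\Gamma(N,k,K)\ge\rho N\quad\Longrightarrow\quad K\ge N\exp(c_\rho k^2/N).$$

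*Conversely, for $k\ge\sqrt N$, length $\lceil N\exp(k^2/N)\rceil$ gives capacity $\Omega(N)$.*

The largest budget compatible with linear capacity is therefore of order $\sqrt N$ at linear length and $\sqrt{N\log N}$ at length $N^a$, for fixed $a>1$. A budget linear in $N$ requires exponential length. Appendix A.4 proves the upper bound and the corollary.

### 3.4 Pattern-Aware Certificates

A natural improvement replaces $\varphi_i(t)$ by the influence that the patterns actually permit. Let $\Pi^{(\ell)}$ be the average of the head patterns in layer $\ell$, with first row zero. Define

$$W^{(\ell)}=(\mathrm{Id}+\Pi^{(\ell)})\cdots(\mathrm{Id}+\Pi^{(1)}),\qquad a_i(t)=W^{(L)}_{n+t,i}.$$

This is attention rollout (Abnar and Zuidema, 2020) applied to the patterns. For any two choices of free layer-zero states in the ball of radius $M$, and a common generated prefix,

$$\|\tilde z_t-z_t\|_\infty\le C_*\sum_{i\in P}a_i(t)\,\|\tilde h_i^{(0)}-h_i^{(0)}\|_2.\tag{4}$$

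Appendix A.1 proves this with $C_*$ depending only on $\Gamma$, without U4.

Let $\lambda_t$ be the sum of the $k$ largest values $a_i(t)$ with $i\in P$. Call a prompt **$k$-pattern-certified** if

$$m_t>4MC_*\lambda_t\qquad(0\le t<K),\tag{5}$$

where $C_*\ge1$ is any constant for which (4) holds in that model. Define $I_\Gamma^{\rm pat}(N,k,K)$ using (5), maximizing over all $\Gamma$-bounded models, diffuse or not.

**Theorem 3.4** (Local decoding of certified tokens)**.** *For every $\Gamma$ and $\delta\in(0,1]$ there are $q$ and $C$, depending only on $\Gamma$ and $\delta$, such that the following hold for integers $\delta N\le k\le N$.*

*(a) In any $\Gamma$-bounded model, given $r_{<t}$, a nonadaptive randomized algorithm recovers $r_t$ with probability at least $3/4$ on every $k$-pattern-certified prompt. It reads at most $q$ free tokens, and reads each one with probability at most $q/k$.*

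*(b) $I_\Gamma^{\rm pat}(N,k,K)\le CN^{1-1/q}\log(2K)$.*

Sparse masks, sliding windows and arbitrary positional biases are all allowed here. At polynomial length, none gives linear capacity together with a linear budget. Appendix A.5 gives the proof.

## 4 CERTIFICATE REALIZATION

Appendix B proves the three constructions below.

**Attaining the capacity.** The lower bound in Theorem 3.2 uses one layer, two heads, hidden dimension two and two tokens. Each generated token tests the correlation of the prompt with one row of a sign matrix. The certified prompts are strongly correlated with a small set of rows, and the chain reports that set.

**Realizing locally decodable codes.** A binary *$(q,\delta)$-locally decodable code* maps $I$ message bits to $N$ bits. For each message bit, a nonadaptive randomized decoder reads at most $q$ positions of any word within distance $\delta N$ of the codeword and returns that bit with probability at least $2/3$.

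**Theorem 4.1** (Codes give certified models)**.** *For every $q$ and $\delta$ there are $\Gamma$, $\delta'>0$ and $N_0$ such that any such code of length $N\ge N_0$ gives*

$$I_\Gamma^{\rm pat}(N,\lfloor\delta'N\rfloor,K)\ge I\qquad\text{for all }K\ge I(N^2+1).$$

*The model has two layers and sparse patterns.*

Efremenko (2012) gives codes with constant $q$ and $\delta$ and length $\exp\exp(O(\sqrt{\log I\log\log I}))$. Their alphabet is a fixed finite field, so writing symbols in binary preserves these properties. For suitable constants and infinitely many $N$, the pattern-aware capacity at polynomial length therefore exceeds every power of $\log N$. The source certificate gives only $\Theta(\log N)$ in this regime.

This also locates the difficulty in improving Theorem 3.4(b). An $N^{o(1)}$ bound for all $\Gamma$, $\delta$ and polynomial $K$ would prove that constant-query locally decodable codes need superpolynomial length.

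**Robustness without a certificate.**

**Proposition 4.2.** *For $K\ge N/4$, some diffuse $2$-bounded model has $2^{\lfloor N/4\rfloor}$ prompts with distinct $K$-token prefixes, each unchanged by any $\lfloor N/10\rfloor$ substitutions at free positions.*

## 5 CONCLUSION

For bounded diffuse Transformers, the source certificate permits linear capacity at linear length up to a budget of order $\sqrt N$. Beyond that budget, the required length grows exponentially in $k^2/N$. Pattern-aware certificates can carry more, but at linear budgets they are subject to the limits of local decoding.

These results are asymptotic, and their constants grow quickly with $\Gamma$. They do not cover verifiers that adapt their drift bounds to the individual prompt. The matching construction uses position-dependent score tables, which the source model permits, and a more restricted architecture may have smaller capacity. We have not determined the order of the pattern-aware capacity.

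## A PROOFS OF THE CAPACITY BOUNDS

### A.1 A Normal Form for the Layers

**Lemma A.1** (Normal form)**.** *Every layer of a $\Gamma$-bounded model can be written as*

$$h_j^{(\ell)}=F_j\Big(h_j^{(\ell-1)},\ \sum_{w<j}\Pi^{(\ell)}_{jw}\,\psi_{jw}\big(h_j^{(\ell-1)},h_w^{(\ell-1)}\big)\Big).\tag{6}$$

*The maps $F_j$ and $\psi_{jw}$ depend on the layer, are defined everywhere, and are $C$-Lipschitz. They satisfy $\|F_j\|\le M$ and $\|\psi_{jw}\|\le C$.*

*Proof.* For head $a$, put $\psi^a_{jw}(h,h')=e^{c_{jw}(h,h')}(1,Vh')$, after projecting both arguments onto the ball of radius $M$. This map is bounded and $C$-Lipschitz. The sum $(y,u)=\sum_w\pi^a_{jw}\psi^a_{jw}$ lies in the convex set

$$\{(y,u):e^{-2\Gamma^2}\le y\le e^{2\Gamma^2},\ \|u\|\le\Gamma My\}.$$

The head output $u/y$ is $C$-Lipschitz on this set. Extend it by nearest-point projection.

Let $\psi_{jw}$ be the tuple $\big((\pi^a_{jw}/\Pi_{jw})\psi^a_{jw}\big)_{a\le H}$, or zero if $\Pi_{jw}=0$. Each ratio is at most $H$. Let $F_j$ form the head outputs and apply $f_\ell$. At $j=1$, it uses zero head outputs. ∎

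For two runs, (6) gives

$$\|\Delta h_j^{(\ell)}\|\le C\Big(\|\Delta h_j^{(\ell-1)}\|+\sum_{w<j}\Pi^{(\ell)}_{jw}\|\Delta h_w^{(\ell-1)}\|\Big).$$

Iterating yields

$$\|\Delta h_j^{(\ell)}\|\le C\sum_iW^{(\ell)}_{ji}\|\Delta h_i^{(0)}\|,\tag{7}$$

and U3 then gives (4).

### A.2 Auxiliary Bounds

If $X_1,\dots,X_m$ are independent mean-zero Euclidean vectors of norm at most $D$, then $\Pr[\|\sum X_b\|\ge u]\le2e^{-u^2/(2mD^2)}$ in every dimension (Pinelis, 1994). Integrating gives

$$\Big(\mathbb E\Big\|\sum_bX_b\Big\|^p\Big)^{1/p}\le CD\sqrt{pm}\qquad(p\ge1).\tag{8}$$

Put $R(j)=1+\log\frac{j-1}{n-1}$ for $j\ge n$. Lemma A.3 of the source paper states that, for integers $r\ge0$,

$$\sum_{n\le w<j}\frac{R(w)^r}{w-1}\le\frac2{r+1}R(j)^{r+1}.\tag{9}$$

### A.3 Propagation of the Sampling Error

*Proof of Theorem 3.1.* If $s\ge n-1$, read the whole prompt. Otherwise put $\beta=\lceil(n-1)/s\rceil\le2n/s$. Divide positions $1,\dots,n-1$ into consecutive blocks $J_1,J_2,\dots$ of length $\beta$, leaving fewer than $\beta$ positions at the end. There are at most $s$ blocks. Choose $w_b\in J_b$ uniformly and independently. Write $J_b<j$ if all of $J_b$ precedes $j$.

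**The sampled run.** Fix the prompt and its true generated tokens. By U4, the maps $G_{jw}=(j-1)\Pi_{jw}\psi_{jw}$ are bounded by $C$ and are $C$-Lipschitz. Start from $\hat h^{(0)}=h^{(0)}$, and replace the sum in (6), for $j\ge2$, by

$$\frac1{j-1}\Big[\beta\sum_{b:J_b<j}G_{jw_b}(\hat h_j,\hat h_{w_b})+\sum_{n\le w<j}G_{jw}(\hat h_j,\hat h_w)\Big].$$

All states in this expression belong to layer $\ell-1$. The resulting logits $\hat z_t$ depend only on the sample, the sampled tokens, the template and $r_{<t}$. Let $\hat r_t$ maximize them.

**The error recurrence.** Fix $p\ge1$ and put

$$e_j^{(\ell)}=\big(\mathbb E\|\hat h_j^{(\ell)}-h_j^{(\ell)}\|^p\big)^{1/p},\qquad \eta_j=\sqrt{p\beta\min\{j,n\}}.$$

First evaluate the sampled sum at the true states. Its error on the complete blocks is

$$\sum_{b:J_b<j}\Big[\beta G_{jw_b}(h_j,h_{w_b})-\sum_{w\in J_b}G_{jw}(h_j,h_w)\Big].$$

There are at most $\min\{j,n\}/\beta$ terms. They are independent, centered and bounded by $C\beta$. By (8), the sum has $L^p$ norm at most $C\eta_j$. The omitted positions before $j$ number at most $\min\{\beta,j\}\le\eta_j$, so they contribute at most $C\eta_j$.

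Next replace the true states by the sampled-run states. For each fixed $w\in J_b$, the state $\hat h_w^{(\ell-1)}$ depends only on $w_1,\dots,w_{b-1}$. It is independent of $w_b$, so the $L^p$ error at $w_b$ is at most $\max_{w\in J_b}e_w^{(\ell-1)}$. Minkowski's inequality gives

$$e_j^{(\ell)}\le Ce_j^{(\ell-1)}+\frac C{j-1}\Big[\eta_j+\beta\sum_{b:J_b<j}\max_{w\in J_b}e_w^{(\ell-1)}+\sum_{n\le w<j}e_w^{(\ell-1)}\Big].\tag{10}$$

**Positions before $n$.** We claim that

$$e_j^{(\ell)}\le C\sqrt{p\beta/(j+\beta)}\qquad(j<n).$$

This holds at layer zero. For $j\le\beta$ it follows from $e_j^{(\ell)}\le2M$. If it holds at layer $\ell-1$, then for every $j$ the block term in (10) is at most

$$C\beta\sum_{b\le\min\{j,n\}/\beta}\sqrt{p/b}\le C\eta_j.$$

For $\beta<j<n$, the last sum in (10) is empty and $\eta_j/(j-1)\le C\sqrt{p\beta/(j+\beta)}$. This proves the claim by induction over the bounded number of layers.

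**Prediction positions.** For $j\ge n$, we now have $e_j^{(0)}=0$ and

$$e_j^{(\ell)}\le Ce_j^{(\ell-1)}+\frac C{j-1}\Big[\eta_n+\sum_{n\le w<j}e_w^{(\ell-1)}\Big].$$

Induction using (9) gives $e_j^{(\ell)}\le C\eta_nR(j)^{\ell-1}/(j-1)$ for $\ell\ge1$. Since $\eta_n\le CN\sqrt{p/s}$,

$$\big(\mathbb E\|\hat z_t-z_t\|_\infty^p\big)^{1/p}\le CN\sqrt{p/s}\ \varphi_{n-1}(t).$$

A wrong prediction requires $\|\hat z_t-z_t\|_\infty\ge m_t/2$. By (2) and Markov's inequality, its probability is at most $(C_1\sqrt{pB/s})^p$ for some $C_1=C_1(\Gamma)$. Choose $p=s/(e^2C_1^2B)$. If $p\ge1$, the bound is $e^{-p}$. Otherwise $3e^{-p}>1$ and there is nothing to prove. ∎

### A.4 From Prediction to Capacity

*Proof of the upper bound in Theorem 3.2.* The bounds $N\log_2|\mathcal V|$ and $K\log_2|\mathcal V|$ are immediate. The second suffices when $K\le2B$, so assume $K>2B$. Note that $B\ge1$.

Let $\mathcal R$ be the set of prefixes arising from prompts that satisfy (2), and choose one such prompt for each prefix. Take $s=\lceil C_2B\log(2+K/B)\rceil$ with $C_2$ sufficiently large. By Theorem 3.1, the expected number of wrongly predicted steps for each chosen prompt is at most

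$$3K(2+K/B)^{-3}\le B.$$

Markov's inequality and averaging give one sample for which at least half of $\mathcal R$ has at most $2B$ wrong steps.

Each such prefix is determined by the sampled tokens, the set of wrong steps and the correct tokens at those steps. Indeed, we can predict successively and apply the corrections. Therefore

$$|\mathcal R|\le2|\mathcal V|^s\sum_{m\le2B}\binom Km|\mathcal V|^m\le2|\mathcal V|^s\Big(\frac{eK|\mathcal V|}{2B}\Big)^{2B}.$$

Taking logarithms completes the proof. ∎

*Proof of Corollary 3.3.* Put $u=k^2/N$, so $B=N/u$. Capacity at least $\rho N$ implies $K\ge(N/u)(e^{c\rho u}-2)$. This is at least $Ne^{c\rho u/2}$ when $u$ is sufficiently large. Conversely, if $u\ge1$ and $K\ge Ne^u$, all three terms in (3) are at least $N$. ∎

### A.5 Local Decoding under Arbitrary Patterns

Fix $r_{<t}$, and let the free layer-zero states be arbitrary vectors of norm at most $M$. Put $u_j^{(\ell)}=\sum_{i\in P}W_{ji}^{(\ell)}$, with $W^{(0)}=\mathrm{Id}$.

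**Lemma A.2** (Local estimation)**.** *For each integer $m\ge1$ and $j\le n+t$, a randomized estimator $\hat h_j^{(\ell)}$ reads at most $(m+1)^\ell$ free states, at positions chosen independently of those states, and satisfies*

$$\mathbb E\|\hat h_j^{(\ell)}-h_j^{(\ell)}\|\le Cu_j^{(\ell)}/\sqrt m.$$

*Proof.* Let $\bar h$ be the run with all free layer-zero states set to zero. It can be computed without any reads. By (7), $\|h_j^{(\ell)}-\bar h_j^{(\ell)}\|\le Cu_j^{(\ell)}$.

At layer zero, read the state if it is free. For the inductive step, omit the superscript $\ell-1$ and put $v=\sum_w\Pi^{(\ell)}_{jw}u_w$. Then $u_j^{(\ell)}=u_j+v$. Compute $g=\hat h_j$ recursively. Draw $w_1,\dots,w_m$ independently with probabilities $\Pi^{(\ell)}_{jw}u_w/v$, and estimate their states with fresh randomness. Form

$$T=\sum_w\Pi^{(\ell)}_{jw}\psi_{jw}(g,\bar h_w)+\frac1m\sum_{b=1}^m\frac v{u_{w_b}}\big[\psi_{jw_b}(g,\hat h_{w_b})-\psi_{jw_b}(g,\bar h_{w_b})\big].$$

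If $v=0$, omit the draws and the second sum. Return $F_j(g,T)$.

Condition on $g$, and first use $h_{w_b}$ in place of $\hat h_{w_b}$. Then $T$ is unbiased for $\sum_w\Pi^{(\ell)}_{jw}\psi_{jw}(g,h_w)$, because $u_w=0$ implies $h_w=\bar h_w$. Each sampled term has norm at most $Cv$, so the expected error is at most $Cv/\sqrt m$.

Using $\hat h_{w_b}$ adds at most $C\sum_w\Pi^{(\ell)}_{jw}\mathbb E\|\hat h_w-h_w\|\le Cv/\sqrt m$. Using $g$ in place of $h_j$ adds at most $Cu_j/\sqrt m$. The Lipschitz bound on $F_j$ finishes the induction. ∎

*Proof of Theorem 3.4(a).* We have $u_{n+t}^{(L)}\le(N/k)\lambda_t\le\lambda_t/\delta$. For a sufficiently large $m=m(\Gamma,\delta)$, Lemma A.2 estimates the logits with expected $\ell_\infty$ error at most $\lambda_t/4$. It uses at most $q=(m+1)^{\lceil\Gamma\rceil}$ reads.

Fewer than $k$ positions are read with probability greater than $q/k$. Set their states to zero without reading them. By (4), this moves each true logit by at most $MC_*\lambda_t$. By (5), $r_t$ still leads by more than $2MC_*\lambda_t\ge2\lambda_t$. The estimation error is at most $\lambda_t$ with probability at least $3/4$, and in that event the algorithm returns $r_t$. ∎

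*Proof of Theorem 3.4(b).* Put $p=(256q^2/k)^{1/q}$. If $p\ge1$, then $N$ is bounded in terms of $\Gamma$ and $\delta$, and the claim is immediate. Otherwise include each free position in a set $D$ independently with probability $p$.

For the algorithm in part (a), let $\omega$ be its randomness, $T_\omega$ its read set and $o_\omega$ its output. The quantities

$$Y_v=\mathbb E_\omega\big[p^{-|T_\omega|}\mathbf1\{T_\omega\subseteq D\}\mathbf1\{o_\omega=v\}\big]$$

can be computed from $r_{<t}$ and the tokens in $D$. Over the choice of $D$, the mean of $Y_{r_t}$ is at least $3/4$, and that of $\sum_{v\ne r_t}Y_v$ is at most $1/4$.

Terms with disjoint read sets are independent. Two independent read sets intersect with probability at most $q^2/k$. Both quantities therefore have variance at most $p^{-q}q^2/k=1/256$. By Chebyshev's inequality, $r_t$ is the unique maximizer of $Y_v$ with probability at least $7/8$.

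Take a majority vote over $J=O(\log(2K))$ independent sets $D$, using the same sets at every step. All $K$ steps are correct with probability at least $3/4$. The sets have total size at most $4JpN$ with probability at least $3/4$. Averaging over one prompt per certified prefix gives a fixed choice of sets, of this total size, that recovers at least half of the prefixes. Their number is thus at most $2|\mathcal V|^{4JpN}$. Finally, $pN\le CN^{1-1/q}$. ∎

## B REALIZATION DETAILS

All three models use the vocabulary $\{+1,-1\}$ and have $c_{jw}=0$. Token $-1$ has logit zero, and token $+1$ has a scalar logit that we denote by $z_t$. Thus $m_t=|z_t|$.

### B.1 Attaining the Capacity

**Lemma B.1** (A code with separated correlations)**.** *Let $b\ge1$, $Q\ge64$ and $N'\ge128b\log Q$ be integers, and put $\theta=N'/(8\sqrt b)$. Some sign matrix $A$ with $bQ$ rows and $N'$ columns has at least $Q^{b/6}$ sets $U$ of $b$ rows for which there is $y\in\{\pm1\}^{N'}$ satisfying*

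$$\langle A_t,y\rangle\ge2\theta\quad(t\in U),\qquad\langle A_t,y\rangle\le\theta\quad(t\notin U).$$

*Proof.* Call a set of rows *satisfiable* if one $y$ meets the first inequality for all of them.

Take $2b$ independent uniform rows, and let $y$ be their coordinatewise majority, with ties resolved as $+1$. Khintchine's inequality gives expected absolute value at least $\sqrt b$ for a sum of $2b$ uniform signs. By symmetry, each row has expected correlation at least $N'/(2\sqrt b)=4\theta$ with $y$. Columns are independent, so Hoeffding's inequality bounds the probability of correlation below $2\theta$ by $e^{-N'/(32b)}\le1/4$.

With probability at least $1/2$, some $b$ of the $2b$ rows are therefore satisfiable. By symmetry and a union bound, any specified $b$ uniform rows are satisfiable with probability at least $4^{-b}/2$.

Now choose all of $A$ uniformly and fix $U$. If its rows are satisfiable, choose a witness $y$ using only those rows. Each other row independently has correlation above $\theta$ with probability at most $e^{-N'/(128b)}\le1/Q$. None does with probability at least $(1-1/Q)^{bQ}\ge4^{-b}$. The expected number of suitable sets is at least

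$$\tfrac12\binom{bQ}b16^{-b}\ge(Q/32)^b\ge Q^{b/6}.\qquad∎$$

*Proof of the lower bound in Theorem 3.2.* Put $N'=\lfloor N/2\rfloor\ge N/3$. First suppose $K\ge64$, and choose

$$b=\Big\lfloor\min\Big\{\frac B{3000^2},\frac N{1600},\frac K{64}\Big\}\Big\rfloor,\qquad Q=\Big\lfloor\min\Big\{\frac Kb,e^{N'/(128b)}\Big\}\Big\rfloor.$$

Then $b\ge1$, $Q\ge64$, $bQ\le K$ and $\theta\ge125k$. Take $A$ from Lemma B.1 and add zero rows to obtain $K$ rows, indexed from zero.

**The model.** For a witness $y$, fill the free positions with $(y,-y)$, adding one $+1$ if $N$ is odd. Let $\tilde A_t$ equal $(A_t,-A_t)$ on the corresponding positions and zero elsewhere. Its entries sum to zero.

Embed token $x_j$ as $(x_j,\min\{1,3\theta/(j-1)\})$, with second coordinate $1$ at $j=1$. Use one layer and two heads, whose value is the first coordinate. At $j=n+t$, their patterns are

$$\pi^\pm_{jw}=\frac{2\pm\tilde A_{tw}}{2(j-1)}.$$

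Earlier patterns are uniform. The update takes the difference of the two head outputs, subtracts the second local coordinate, and clips to $[-2,2]$. Using the result as the logit gives

$$z_t=\frac{2\langle A_t,y\rangle-3\theta}{n+t-1}.$$

The chain outputs $+1$ exactly at the steps in $U$, and $m_t\ge\theta/(n+t-1)$.

**The certificate.** The model is diffuse and $2$-bounded. In the source notation, valid constants are $L_1=B_V=L_s=C_{\rm out}=1$, $H=M=2$ and $c_\alpha=3/2$. Hence

$$C_1=L_1Hc_\alpha B_V(1+2ML_s)=15.$$

Condition (1) with $k$ budgets of size $2M$ reads $m_t>120k/(n+t-1)$. It holds because $\theta\ge125k$.

**The count.** The capacity is $\Omega(b\log Q)=\Omega(\min\{b\log(K/b),N\})$. If the second or third term determines $b$, this is $\Omega(\min\{N,K\})$. Otherwise $b=\Theta(B)$ and $K/b\ge\max\{64,K/B\}$, which gives $\Omega(\min\{N,B\log(2+K/B)\})$.

For $K<64$, use a single all-ones row, $\theta=N'/8$ and $y=\pm(1,\dots,1)$ in the same model. This gives one bit, which suffices. ∎

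### B.2 Realizing a Locally Decodable Code

*Proof of Theorem 4.1.* **Selecting tests.** For each message bit, fewer than $\delta N$ positions are read with probability above $q/(\delta N)$. Replace those reads by the constant $+1$. The decoder still succeeds on codewords with probability at least $2/3$.

Each outcome of its randomness is now a *test*: at most $q$ distinct positions and a predicate $\{\pm1\}^q\to\{\pm1\}$ that ignores unused inputs. Draw $N^2$ independent tests for each message bit. Since $I\le N$, Hoeffding and Chernoff bounds with a union bound show that, for large $N$, some choice has both of these properties:

- For every message and bit, the average test result times that bit is at least $1/4$.
- For every bit, each position occurs in at most a fraction $2q/(\delta N)$ of its tests.

**The model.** Place the codeword at the free positions. Starting at position $n$, allocate $N^2$ *workers* and then one *reader* to each message bit. Each worker is assigned one test.

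The layer-zero state contains the token sign, a flag and a truth table. The sign coordinate is set to zero at position $1$. The flag is zero at readers and one elsewhere. The table holds the worker's predicate and is zero at other positions.

Use $q$ heads per layer. Every head attends only to position $1$, except as follows. In layer one, a worker's head $a$ gives weight $\gamma\in(0,1]$ to the $a$-th position of its test, if there is one. The rest of its weight stays on position $1$. Its value is the token sign.

If the head outputs are $\mathbf b$, the update keeps the flag and computes $\gamma\,p(\operatorname{clip}(\mathbf b/\gamma))$. Here $p$ is the multilinear extension of the table, and both table entries and arguments are clipped to $[-1,1]$. At a worker, this equals $\gamma$ times its test result. Its Lipschitz constant depends only on $q$.

In layer two, each reader averages these values over its workers. The logit is the head output plus the flag. Clipping the retained coordinates makes the model $\Gamma$-bounded with $\Gamma=\Gamma(q)$. In particular, $M$ and $C_*$ can be chosen independently of $\gamma$.

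**The certificate.** At a non-reader step, $m_t=1$ and $\lambda_t\le\gamma$. At a reader step, the output is the message bit, $m_t\ge\gamma/4$, and

$$a_i(t)=(\Pi^{(2)}\Pi^{(1)})_{n+t,i}\le\frac{2\gamma}{\delta N}\qquad(i\in P).$$

Choose $\gamma=1/(8MC_*)$ and $\delta'=\delta/(33MC_*)$. Then (5) holds at every step for $k\le\delta'N$. Distinct messages give distinct prefixes. ∎

### B.3 A Robust Model with Linear Capacity

*Proof of Proposition 4.2.* The Gilbert–Varshamov bound gives a binary code with $2^{\lfloor N/4\rfloor}$ words and minimum distance greater than $N/5$. Label its words by messages of length $\lfloor N/4\rfloor$.

Embed a free token as $(3^{-j}x_j,1/j)$ and every other token as $(0,1/j)$. Use one uniform head whose value is the first coordinate. At position $n+t$, the local state and head output determine $t$ and all free tokens.

On this finite set of inputs, define the update to be $\gamma$ times bit $t$ of the message of a nearest codeword. Once the message ends, use $\gamma$. For sufficiently small $\gamma>0$, this map is $1$-Lipschitz. Extend it to a $1$-Lipschitz function on the whole space by McShane's theorem, clip it to $[-1,1]$, and use it as the logit.

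The model is diffuse and $2$-bounded. Any $\lfloor N/10\rfloor$ substitutions leave the nearest codeword unchanged, and hence leave the entire prefix unchanged. ∎
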